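# Distributed Reflection Neurodynamic Approaches for Constrained Nonsmooth Convex Optimization With Õ(m + √n/ε) Subgradients

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies how many local subgradients a network of $m$ agents needs in order to minimize the average of $L$-Lipschitz convex functions on $\mathbb R^n$ over private convex sets. It is assumed that a solution lies within distance $R$ of a known point and has constraint multipliers of norm at most $L$. We propose a randomized distributed reflection neurodynamic approach (DRNA), in which one agent is active at a time and each agent stores $\mathcal O(n)$ real numbers. DRNA reaches accuracy $\epsilon$ with $\tilde{\mathcal O}(m+\sqrt n\,LR/\epsilon)$ subgradients and projections in total, and with $\tilde{\mathcal O}(m+\sqrt n\,L/\sqrt{\eta\epsilon})$ if the objective is $\eta$-strongly convex within distance $R$ of the solution. Thus, up to logarithmic factors, the network size enters only additively, and no smoothing function or proximal operator of the objectives is needed. We also prove a lower bound that allows proximal operators and unlimited memory. For $\mathrm{polylog}(m)\le n\le m$, the two results show that the best error attainable with a suitable polylogarithmic number of calls per agent is $LR\sqrt n/m$, up to logarithmic factors.**

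***Index Terms*—Distributed reflection neurodynamic approach (DRNA), lower bound, nonsmooth, oracle complexity, variance reduction.**

## I. Introduction

Many tasks in sensor networks and machine learning ask $m$ agents to minimize the average of their private convex functions over the intersection of their private sets [1], [2]. For nonsmooth functions, Zhao, Liao, and He [1] combined an exact penalty, smoothing, and inertial dynamics. They reported the rate $\mathcal O(1/t^2)$ in the convex case and an exponential rate in the strongly convex case. One of their aims was to obtain acceleration without proximal operators.

Their approach needs an explicit smoothing function for every objective. Moreover, its rates refer to the time variable of an increasingly stiff system, so they do not count operations. This leaves open how much acceleration is available when the agents can evaluate only subgradients and projections, and every evaluation is counted.

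Let $L$ be the Lipschitz constant, $R$ the initial distance to a solution, and $Q=LR/\epsilon$. Three types of bound on the total number of local evaluations are known.

- Stochastic and randomized incremental subgradient methods use $\mathcal O(Q^2)$ subgradients [3], [4]. Randomized smoothing [5] and communication-optimal decentralized methods [6]–[8] reduce the number of rounds, but their subgradient counts remain quadratic in $Q$.
- Cutting-plane methods use $\tilde{\mathcal O}(mn)$ subgradients [9]. This can be improved when each function depends on few coordinates [10].
- If proximal operators are available, smoothing with accelerated variance reduction uses $\tilde{\mathcal O}(m+\sqrt m\,Q)$ calls [11], [12]. Woodworth and Srebro [11] proved that this is optimal when $m\le Q^2$ and the dimension is sufficiently large in terms of $m$ and $Q$.

For least squares and related smooth linear models, Agarwal *et al.* [13] replaced the factor $\sqrt m$ of accelerated variance reduction by $\sqrt n$, using leverage scores. We know of no such result for general nonsmooth functions, even with proximal operators. There are two difficulties.

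1) Subgradients at nearby points need not be close. Subtracting a stored subgradient therefore need not reduce the variance of a random step.
2) A general convex function has no data matrix from which sampling scores could be computed. The dimension must enter the analysis in another way.

The contributions of this article are as follows.

1) For Lipschitz convex objectives with bounded multipliers, DRNA uses $\tilde{\mathcal O}(m+\sqrt n\,Q)$ calls, each accompanied by $\mathcal O(n)$ arithmetic operations (Theorem 2). Up to logarithmic factors, this improves all three bounds above whenever $1\ll n\ll m$ and $\sqrt m\ll Q\ll m\sqrt n$.
2) If the objective is also $\eta$-strongly convex within distance $R$ of the solution, restarting gives $\tilde{\mathcal O}(m+\sqrt n\,L/\sqrt{\eta\epsilon})$ calls in expectation (Theorem 3).
3) For $\mathrm{polylog}(m)\le n\le m$, no algorithm with polylogarithmically many calls per agent improves on the error $LR\sqrt n/m$ by more than logarithmic factors (Theorem 4). Consequently, any bound $\tilde{\mathcal O}(m+n^\alpha Q^\beta)$ must have $\beta\ge1$, and $\alpha\ge1/2$ if $\beta=1$ (Corollary 1).

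Several ingredients come from earlier work. The random reflection rule is that of the bouncy particle sampler [14], [15]. See [16] for subsampling with control variates in a related sampler, and [17] for recent complexity results in sampling. Reflections in cutting hyperplanes go back to [18], and the averaging inequality (13) is used in [19]. Stored minorants and gradient tables are standard in incremental methods [20], [21]. The weighting in Lemma 4 is in the spirit of Jarzynski's identity [22], and the lower bound adapts the chains with dead zones of [11].

The step that removes $m$ from the main term is a cancellation. The energy dissipated by the dynamics bounds the primal error from above, and the same energy bounds the improvement of the stored minorants from below.

Section II collects preliminaries, and Section III reformulates the problem. Section IV presents DRNA and proves the upper and lower bounds. Section V gives examples, and Section VI concludes.

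*Notations:* $\|\cdot\|$ is the Euclidean norm and $\mathcal B$ is the closed unit ball of $\mathbb R^n$. We write $s_+=\max\{s,0\}$ and $s_-=(-s)_+$, and $\mathbf 1\{\cdot\}$ is an indicator. For $y\in\mathbb R^{n+1}$, $\bar y\in\mathbb R^n$ consists of its first $n$ coordinates. The symbol $\mathcal O$ hides absolute constants, and $\tilde{\mathcal O}$ also hides powers of logarithms of the parameters.

## II. Preliminaries

### A. Projection Operator

For a nonempty closed convex set $\Omega$, let $\Pi_\Omega$, $d_\Omega$, and $\mathcal N_\Omega$ be its projection, distance function, and normal cone. The function $d_\Omega$ is convex and 1-Lipschitz. Outside $\Omega$ its gradient is $(x-\Pi_\Omega(x))/d_\Omega(x)$. For $x\in\Omega$, we have $\partial d_\Omega(x)=\mathcal N_\Omega(x)\cap\mathcal B$ [23].

### B. Convex Analysis

A *tangent* of a convex function $f$ at $x$ is an affine function $u\mapsto f(x)+g^T(u-x)$ with $g\in\partial f(x)$. It is a minorant of $f$. Every affine minorant of an $L$-Lipschitz function on $\mathbb R^n$ has a gradient of norm at most $L$. A function $f$ is $\eta$-strongly convex on a convex set if $f-\frac\eta2\|\cdot\|^2$ is convex there.

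### C. Tail Inequalities

We use the inequalities of Chernoff and Hoeffding [24]. If $Z$ is binomial, the $\varsigma_r$ are independent uniform signs, and $t>0$, then

$$\Pr(Z>2\mathbb EZ)\le e^{-\mathbb EZ/3},\qquad \Pr\Big(\sum_r a_r\varsigma_r\ge t\Big)\le \exp\Big(-\frac{t^2}{2\sum_r a_r^2}\Big).\tag{1}$$

### D. Network and Cost Model

The agents are the nodes of a connected undirected graph. As in incremental methods [2], a *token* of $\mathcal O(n)$ numbers is routed from one active agent to the next. The number of transmissions per move is at most the diameter of the graph. A broadcast or a network-wide sum takes $\mathcal O(m)$ transmissions. Arithmetic and random sampling are exact, and routing information is not counted as storage.

## III. Problem

### A. Distributed Optimization Problem Formulation

We consider the problem of [1], normalized as an average:

$$\min\ F(x)=\frac1m\sum_{i=1}^m f_i(x)\quad\text{s.t.}\quad x\in\bigcap_{i=1}^m\Omega_i.\tag{2}$$

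*Assumption 1:* Each $f_i:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz, and each $\Omega_i$ is closed and convex.

*Assumption 2:* There are a feasible point $x^*$ with $\|x^*-x^0\|\le R$ and vectors $s_i\in\partial f_i(x^*)$, $\nu_i\in\mathcal N_{\Omega_i}(x^*)$ such that $\sum_i(s_i+\nu_i)=0$ and $\|\nu_i\|\le L$. The data $x^0$, $L$, $R$, and $m$ are known.

The point $x^*$ solves (2), and we put $F^*=F(x^*)$. If all the sets coincide, and in particular if there are no constraints, the multiplier condition holds at every solution. Otherwise $L$ must be chosen large enough to cover the multipliers.

A *call* to agent $i$ at $x$ returns $f_i(x)$, a subgradient of $f_i$ at $x$, and $\Pi_{\Omega_i}(x)$. The subgradient may be any fixed Borel selection.

### B. Exact Penalty Reformulation

Define

$$\phi_i=f_i+2Ld_{\Omega_i},\qquad \operatorname{err}(x)=\frac1m\sum_{i=1}^m\phi_i(x)-F^*.$$

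Without constraints, $\operatorname{err}=F-F^*$.

*Lemma 1:* Under Assumptions 1 and 2, $\operatorname{err}(x^*)=0$. For every $x$, the locally feasible points $x_i=\Pi_{\Omega_i}(x)$ satisfy

$$\max\Big\{|F(x)-F^*|,\ \ \frac Lm\sum_i\|x_i-x\|,\ \ \frac1m\sum_if_i(x_i)-F^*\Big\}\le\operatorname{err}(x).$$

*Proof:* Put $\bar d=\frac1m\sum_i d_{\Omega_i}$. Since $\nu_i\in L\,\partial d_{\Omega_i}(x^*)$, the point $x^*$ minimizes $F+L\bar d$. Hence $F-F^*\ge-L\bar d$, and $\operatorname{err}=F-F^*+2L\bar d\ge L\bar d$. This gives the first two bounds. The third follows from $f_i(x_i)\le f_i(x)+Ld_{\Omega_i}(x)$. ∎

We rescale by setting

$$\psi_i(u)=\frac{\phi_i(x^0+Ru)}{9LR},\qquad\Psi=\frac1m\sum_i\psi_i.$$

Each $\psi_i$ is $\frac13$-Lipschitz, and $\Psi$ has a global minimizer in $\mathcal B$. One call yields the value $\psi_i(u)$ and a subgradient $\psi_i'(u)$.

### C. Minorant Reformulation

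*Definition 1:* A *certificate* consists of a point $z\in\mathbb R^n$ and affine functions $\ell_i\le\psi_i$ such that $b\ge\Psi(0)-\frac13$, where

$$\ell=\frac1m\sum_i\ell_i,\qquad b=\min_{\mathcal B}\ell=\ell(0)-\|\nabla\ell\|.$$

Its *gap* is $G=\Psi(z)-b$.

Since $b\le\min\Psi$, we have

$$0\le\operatorname{err}(x^0+Rz)\le9LR\,G.\tag{3}$$

The point $z=0$ and the tangents at $0$ form the *initial certificate*. It costs $m$ calls and has $G\le\frac13$.

Given a certificate, define

$$h_i=\psi_i-\ell_i+(\ell-b)_+,\qquad h=\frac1m\sum_ih_i,$$

$$g_i(x)=\psi_i'(x)-\nabla\ell_i+\mathbf 1\{\ell(x)>b\}\nabla\ell.\tag{4}$$

*Lemma 2:* Each $h_i$ is convex and nonnegative, $g_i(x)\in\partial h_i(x)$, and $\|g_i(x)\|\le1$. Moreover, $h\ge\Psi-b$ on $\mathbb R^n$, and $h\le1$ on $\mathcal B$.

*Proof:* The first three claims follow from the definitions. Each of the three terms of $g_i$ has norm at most $\frac13$. Averaging gives $h=\Psi-b+(\ell-b)_-$. On $\mathcal B$ the last term vanishes, and $\Psi-b\le\Psi(0)+\frac13-b\le\frac23$. ∎

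## IV. Main Results

### A. DRNA and Its Contraction Property

An *epoch* of DRNA turns one certificate into another. Its parameters are a positive integer $N$ and a number $\theta$ such that

$$N\ge18m(1+\ln N),\qquad0<\theta\le\frac1{8(1+\ln N)}.\tag{5}$$

Put $p=1/N$, $K=N^2$, $\mu=1/\sqrt n$, and $A_k=1+kp$.

*Dynamics:* Draw $x_0$ and $y_0$ independently and uniformly from the unit balls of $\mathbb R^n$ and $\mathbb R^{n+1}$. At each step $k=1,\dots,K$, draw a uniform agent $i_k$ and a uniform sign $\varsigma_k$, and declare the step *active* with probability $p$. All these draws are independent. Set

$$\begin{cases}
A_kx_k=A_{k-1}x_{k-1}+p\,\bar y_{k-1}\\[2pt]
e_k=\Big(g_{i_k}(x_k),\ \varsigma_k\sqrt{1-\|g_{i_k}(x_k)\|^2}\Big)\\[2pt]
\sigma_k=h_{i_k}(x_k)+e_k^T\big(y_{k-1}-(x_k,0)\big)\\[2pt]
y_k=y_{k-1}-\lambda_ke_k.
\end{cases}\tag{6}$$

The extra coordinate makes $e_k$ a unit vector. The impulse $\lambda_k\in[0,2\mu]$ is chosen as follows.

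1) If the step is active and $\sigma_k>\mu$, then $\lambda_k=\mu$. This is a *damping step*.
2) If the step is active and $0<\sigma_k\le\mu$, then $\lambda_k=2\sigma_k$ with probability $\sigma_k/\mu$. This is a *reflection*.
3) In every other case, $\lambda_k=0$.

*New certificate:* Let $t_k$ be the tangent of $\psi_{i_k}$ at $x_k$ given by $\psi'_{i_k}(x_k)$. Define

$$\tilde\ell_i=\ell_i+\frac m{4\mu N}\sum_{k:\,i_k=i}\lambda_k(t_k-\ell_i),\qquad\tilde\ell=\frac1m\sum_i\tilde\ell_i,\qquad\tilde b=\min_{\mathcal B}\tilde\ell.\tag{7}$$

The agents adopt the $\tilde\ell_i$ if $\tilde b\ge b$, and otherwise keep the $\ell_i$. In both cases, $z$ is replaced by $(1-\theta)z+\theta x_K$.

*Budget:* The epoch is *abandoned* if some agent is about to exceed $2N/m$ active steps. In that case the $\ell_i$ are kept and $z$ is replaced by $(1-\theta)z$.

Inactive steps leave $y$ unchanged and need no call. A run of them is carried out at once by drawing a geometric waiting time. An epoch therefore takes at most $2N$ calls, with $\mathcal O(n)$ operations per call, and one broadcast. Agent $i$ stores $\ell_i$, its sum in (7), and a counter. The token carries $x$, $y$, $z$, $\ell$, and the running sum for $\tilde\ell$.

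*Remark 1:* The first line of (6) integrates $dx/dA=(\bar y-x)/A$ exactly. With $A=t^\alpha$, this is $\dot x=\frac\alpha t(\bar y-x)$, the first equation of the Nesterov-type dynamics in [1] without the projection. Random impulses take the place of the smoothed gradient in their second equation.

For the analysis, we let (6) run through all $K$ steps even if the epoch is abandoned. Define the *dissipation*

$$D=\sum_{k\text{ a damping step}}\sigma_k.$$

The next lemma shows that large dissipation raises the lower bound $b$.

*Lemma 3:* We always have $D\le4\sqrt n+4mN^2$. If the epoch is not abandoned, then $\tilde\ell_i\le\psi_i$ for every $i$, and

$$\tilde b\ge b+\frac D{8N}-\frac{\sqrt n}{2N}.\tag{8}$$

*Proof:* Let $c_k(u)=h_{i_k}(x_k)+g_{i_k}(x_k)^T(u-x_k)$. By (4),

$$c_k=t_k-\ell_{i_k}+\mathbf 1\{\ell(x_k)>b\}(\ell-b).\tag{9}$$

Fix $u\in\mathcal B$ and put $\hat u=(u,0)$. Since $e_k^T(y_{k-1}-\hat u)=\sigma_k-c_k(u)$,

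$$\|y_k-\hat u\|^2=\|y_{k-1}-\hat u\|^2+2\lambda_kc_k(u)-\lambda_k(2\sigma_k-\lambda_k).$$

The product $\lambda_k(2\sigma_k-\lambda_k)$ is at least $\mu\sigma_k$ at a damping step and is zero at every other step. Summing and using $\|y_0-\hat u\|\le2$ gives

$$\mu D\le4+2\sum_k\lambda_kc_k(u)\qquad\forall u\in\mathcal B.\tag{10}$$

By Lemma 2, $c_k(0)\le h_{i_k}(0)\le mh(0)\le m$. Taking $u=0$ in (10) proves the first claim.

Suppose the epoch is not abandoned. Then $\sum_{k:i_k=i}\lambda_k\le4\mu N/m$ for every $i$. Hence $\tilde\ell_i$ is a convex combination of $\ell_i$ and tangents of $\psi_i$, so $\tilde\ell_i\le\psi_i$. Also $\sum_k\lambda_k\le4\mu N$, and $\ell-b\ge0$ on $\mathcal B$. For $u\in\mathcal B$, (9) and (10) therefore give

$$\begin{aligned}\tilde\ell(u)-b&=\ell(u)-b+\frac1{4\mu N}\sum_k\lambda_k(t_k-\ell_{i_k})(u)\\&\ge\frac1{4\mu N}\sum_k\lambda_kc_k(u)\ \ge\ \frac{\mu D-4}{8\mu N}.\end{aligned}$$

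Minimizing over $u$ proves (8). ∎

Conversely, small dissipation makes $x_K$ a good point.

*Lemma 4:* The dynamics (6) satisfy

$$\mathbb E\,h(x_K)\le\frac{1+\ln N}N\big(13\sqrt n+\mathbb ED\big).$$

*Proof:* *Weights:* Define the odd function $s(\sigma)=(\sigma/\mu)\mathbf 1\{|\sigma|\le\mu\}$. Give step $k$ the weight

$$w_k=\begin{cases}1,&\text{at a reflection}\\ p,&\text{at a damping step}\\ 1+p\,s(\sigma_k),&\text{otherwise.}\end{cases}$$

Put $W_k=w_1\cdots w_k$ and $S_k=(A_kx_k,y_k)\in\mathbb R^{2n+1}$. We claim that every Borel function $\varphi\ge0$ satisfies

$$\int\mathbb E\big[w_k\varphi(S_k)\mid S_{k-1}=S\big]\,dS\le(1+p^2)\int\varphi(S)\,dS.\tag{11}$$

In the variable $S$, the first line of (6) is a shear, so it preserves volume. It thus suffices to fix $x_k$, $i_k$, and $\varsigma_k$, and to integrate over $y=y_{k-1}$. Then $e=e_k$ is a fixed unit vector, and $\sigma=\sigma_k$ is an affine function of $y$ with gradient $e$. Write $s=s(\sigma(y))$. There are three contributions.

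- With probability at most $1-ps_+$, the vector $y$ does not move. This contributes at most $\int(1-ps_+)(1+ps)\varphi\,dy$.
- A reflection has probability $ps_+$. The map $y\mapsto y-2\sigma e$ is a volume-preserving involution that changes the sign of $\sigma$. This contributes $\int ps_-\varphi\,dy$.
- A damping step is a translation with probability at most $p$ and weight $p$. This contributes at most $p^2\int\varphi\,dy$.

Since $(1-ps_+)(1+ps)+ps_-\le1$ for either sign of $s$, (11) follows.

*Volume bound:* Let $\omega$ be the product of the volumes of the two unit balls from which $S_0$ is drawn. The Markov property and (11) give, by induction,

$$\mathbb E[W_k\varphi(S_k)]\le(1+p^2)^k\,\omega^{-1}\int\varphi.$$

We always have $\|y_k\|\le1+2\mu K\le3N^2$, and hence $\|A_Kx_K\|\le4N^3$. Take $\varphi$ to be the indicator of the product of the two balls of radius $4N^3$. Since $Kp^2=1$, Jensen's inequality gives

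$$\mathbb E\ln W_K\le\ln\mathbb EW_K\le1+(2n+1)\ln(4N^3)\le1+9n(1+\ln N).$$

*Mean slope:* For $|t|\le\frac12$, we have $(1-t_+)\ln(1+t)\ge t-2t^2$. Conditionally on the past and on $i_k,\varsigma_k$, the mean of $\ln w_k$ is therefore at least

$$p\,s(\sigma_k)-2p^2-p\,\mathbf 1\{\sigma_k>\mu\}\ln N.$$

Summing over $k$ yields

$$p\sum_k\mathbb E\,s(\sigma_k)\le3+9n(1+\ln N)+p\ln N\sum_k\Pr(\sigma_k>\mu).$$

Activation is independent of $\sigma_k$, so

$$\mathbb ED=p\sum_k\mathbb E\big[\sigma_k\mathbf 1\{\sigma_k>\mu\}\big]\ge\mu p\sum_k\Pr(\sigma_k>\mu).$$

Combining these two estimates with $\sigma\le\mu s(\sigma)+\sigma\mathbf 1\{\sigma>\mu\}$, we obtain

$$p\sum_k\mathbb E\sigma_k\le3+(1+\ln N)\big(9\sqrt n+\mathbb ED\big).\tag{12}$$

*Convexity:* The vector $g=\frac1m\sum_ig_i(x_k)$ is a subgradient of $h$ at $x_k$, and $A_{k-1}(x_k-x_{k-1})=p(\bar y_{k-1}-x_k)$. Hence

$$A_kh(x_k)-A_{k-1}h(x_{k-1})\le p\big[h(x_k)+g^T(\bar y_{k-1}-x_k)\big].\tag{13}$$

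The point $x_k$ is determined by $S_{k-1}$, and $\varsigma_k$ has mean zero. The bracket thus equals $\mathbb E[\sigma_k\mid S_{k-1}]$. Sum (13), take expectations, and use (12), $h(x_0)\le1$, $h\ge0$, and $A_K\ge N$. ∎

*Theorem 1:* Under Assumptions 1 and 2 and condition (5), an epoch turns any certificate with gap $G$ into a certificate whose gap $G^+$ satisfies

$$\mathbb EG^+\le(1-\theta)G+\frac{3\sqrt n}N.$$

*Proof:* The output is a certificate, by Lemma 3 and because $b$ never decreases. Put

$$Z=(1-\theta)G+\theta h(x_K)-\frac D{8N}+\frac{\sqrt n}{2N}.$$

If the epoch is not abandoned, then convexity of $\Psi$, the bound $\Psi-b\le h$, and (8) give $G^+\le Z$. By Lemma 4 and (5), the dissipation cancels in the mean:

$$\mathbb EZ\le(1-\theta)G+\frac{13\sqrt n+\mathbb ED}{8N}-\frac{\mathbb ED}{8N}+\frac{\sqrt n}{2N}=(1-\theta)G+\frac{17\sqrt n}{8N}.$$

If the epoch is abandoned, then $G^+\le(1-\theta)G+\theta h(0)\le Z+1+D/(8N)$. The number of active steps of each agent is binomial with mean $N/m$. By (1) and (5), abandonment has probability at most $mN^{-6}\le N^{-5}$. By the first claim of Lemma 3, it adds at most

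$$N^{-5}\big(1+\sqrt n+N^2\big)\le\frac{\sqrt n}{2N}$$

to the mean. Finally, $\frac{17}8+\frac12<3$. ∎

*Remark 2:* The impulses depend on the sampled subgradients, so the steps are biased. This does no harm because $h_i\ge0$: every nonnegative combination of tangents of $h_i$ with total weight at most one is still a minorant of $h_i$. The number of agents matters only through the requirement that no agent receives too much weight.

### B. DRNA for Problem (2) With Nonsmooth Generally Convex Objective Functions

Let $0<\epsilon\le LR$, and put

$$\varepsilon=\frac\epsilon{9LR},\qquad\Lambda=\Big\lceil20+2\ln\frac{mnLR}\epsilon\Big\rceil,\qquad\theta=\frac1{8\Lambda}.$$

DRNA starts from the initial certificate. In stage $s=1,\dots,\lceil\log_2(2/\varepsilon)\rceil$, it runs $8\Lambda$ epochs with

$$N=N_s=\big\lceil\Lambda(18m+96\sqrt n\,2^s)\big\rceil.$$

It outputs $\hat x=x^0+Rz$.

*Theorem 2:* Let Assumptions 1 and 2 hold, and let $0<\epsilon\le LR$.

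1) The output satisfies $\mathbb E\operatorname{err}(\hat x)\le\epsilon/2$. The total number of calls is always

$$\mathcal O\Big(m\Lambda^3+\Lambda^2\,\frac{\sqrt n\,LR}\epsilon\Big),\tag{14}$$

and each agent makes at most a fraction $1/m$ of this bound. Each agent stores $\mathcal O(n)$ real numbers.

2) If DRNA is repeated independently until its final gap is at most $\varepsilon$, the output satisfies $\operatorname{err}(\hat x)\le\epsilon$ with probability one, and (14) bounds the expected number of calls.

*Proof:*

1) Since $2^s\le4/\varepsilon$, we have $N_s\le403\Lambda mn/\varepsilon$. Thus

$$1+\ln N_s\le7+\ln\Lambda+\ln(mn/\varepsilon)\le\Lambda,$$

where we used $\ln\Lambda\le\Lambda/2$. This verifies (5).

Let $G_s$ be the gap after stage $s$, so that $G_0\le1$. If $\mathbb EG_{s-1}\le2^{1-s}$, then $8\Lambda$ applications of Theorem 1 give

$$\mathbb EG_s\le\frac{2^{1-s}}e+\frac{3\sqrt n}{\theta N_s}\le\Big(\frac2e+\frac14\Big)2^{-s}\le2^{-s}.$$

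The final gap therefore has mean at most $\varepsilon/2$, and (3) gives the error bound. Each agent makes at most $1+\sum_s16\Lambda N_s/m$ calls. There are $\mathcal O(\Lambda)$ stages and $\sum_s2^s\le8/\varepsilon$, which gives (14).

2) The gap is nonnegative and can be computed with $m$ further calls. By Markov's inequality, each run succeeds with probability at least $\frac12$. Now apply (3). ∎

### C. DRNA for Problem (2) With Nonsmooth Strongly Convex Objective Functions

*Theorem 3:* Let Assumptions 1 and 2 hold, and let $0<\epsilon\le LR$. Suppose that $F$ is $\eta$-strongly convex on $\{x:\|x-x^*\|\le R\}$ for a known $\eta>0$. Put $\Lambda'=\ln(8mnL^2/(\eta\epsilon))$. Then restarted DRNA returns a point with $\operatorname{err}\le\epsilon$ after an expected number of calls

$$\mathcal O\Big(m\Lambda'^4+\Lambda'^2\,\frac{\sqrt n\,L}{\sqrt{\eta\epsilon}}\Big).$$

*Proof:* Strong convexity and Lipschitz continuity along a diameter of the ball give $\eta R\le2L$. The function $\operatorname{err}$ is convex, is $\eta$-strongly convex on the ball, and has its minimum $0$ at $x^*$. Hence

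$$\operatorname{err}(x)\ge\frac\eta2\min\{\|x-x^*\|,R\}^2.\tag{15}$$

For $r=0,1,\dots$, put $R_r=2^{-r}R$ and $\epsilon_r=\max\{\epsilon,\eta R_r^2/8\}$. Obtain $x^{r+1}$ from part 2) of Theorem 2 with center $x^r$, radius $R_r$, and accuracy $\epsilon_r$. Stop after the first $r$ with $\epsilon_r=\epsilon$.

By (15) and induction, $\|x^r-x^*\|\le R_r$ at every restart. The requirement $\epsilon_r\le LR_r$ is clear for $r=0$. For $r\ge1$, it follows from $\epsilon_r\le\eta R_{r-1}^2/8=\eta R_r^2/2$.

Since $\eta R^2\le4L^2/\eta$, there are $\mathcal O(\Lambda')$ restarts. Every ratio $LR_r/\epsilon_r$ is at most $\sqrt8L/\sqrt{\eta\epsilon}$, and all but the last of these ratios form a geometric sequence with quotient $2$. Summing (14) proves the claim. ∎

### D. Lower Bound

We now consider unconstrained problems and give the algorithm more power. A call to agent $i$ returns either the value and the minimum-norm subgradient of $f_i$ at any chosen point, or the proximal point

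$$\operatorname*{argmin}_u\Big\{f_i(u)+\frac1{2\rho}\|u-x\|^2\Big\}$$

for any chosen $x$ and $\rho>0$. Memory, computation, and communication are free.

*Theorem 4:* Let $m\ge3$ and $\kappa\ge1$ be integers, and suppose that $2^{24}\kappa^3\ln m\le n\le m$. For every randomized algorithm that makes at most $\kappa m$ calls, there is an unconstrained instance satisfying Assumptions 1 and 2 on which its output $\hat x$ obeys

$$\mathbb E\,[F(\hat x)-F^*]\ge2^{-21}\,\frac{LR\sqrt n}{\kappa^2m\sqrt{\ln m}}.$$

*Proof:* By scaling and translation, take $L=4$, $R=2$, and $x^0=0$. It suffices to bound the mean error over a random instance for each fixed value of the algorithm's random seed.

*Construction:* Put

$$k=16\kappa,\quad\delta=8\sqrt{\frac{\ln m}n},\quad J=\Big\lfloor\frac n{2^{24}\kappa^3\ln m}\Big\rfloor,\quad q=Jk,\quad a=\frac1{2\sqrt q}.$$

Then $J\ge1$, $a\ge4k\delta$, $kq\le2^{-16}m$, and $\kappa\le m$.

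For $j\le J$ and $l\le k$, independently draw a uniform vector $v_{j,l}\in\{\pm n^{-1/2}\}^n$ and a uniform *holder* $H_{j,l}\in\{1,\dots,m\}$. Chain $j$ consists of the *links*

$$\chi_{j,1}(x)=a-v_{j,1}^Tx-\delta,\qquad\chi_{j,l}(x)=(v_{j,l-1}-v_{j,l})^Tx-\delta\quad(2\le l\le k).$$

Let $f_0(x)=4(\|x\|-1)_+$. Let $f_i$ be the maximum of $f_0$ and the links held by agent $i$. These functions are convex, nonnegative, and 4-Lipschitz. Since $F(0)\le a\le\frac12$ and $F\ge f_0$, a minimizer lies in $2\mathcal B$.

*Optimal value:* Let $x^\circ=a\sum_{j,l}v_{j,l}$. Apply (1) conditionally on each $v_{j,l}$. Outside an event $E_1$ of probability at most $2qe^{-n\delta^2/2}\le2qm^{-4}$, we get

$$|v_{j,l}^Tx^\circ-a|\le\delta/2\qquad\forall j,l.$$

In that case every link is nonpositive at $x^\circ$, and $\|x^\circ\|^2\le qa(a+\delta/2)\le1$. Thus $F^*=0$ outside $E_1$.

*Reference run:* Run the algorithm against the following modified oracle. A call to agent $i$ first *reveals* each link held by $i$ that either starts its chain or whose predecessor was revealed at an earlier call. The call is then answered for the maximum of $f_0$ and the revealed links of agent $i$. Let $x'$ be the query point of a subgradient call, or the returned point of a proximal call.

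Given the holders, $v_{j,l}$ can be sampled at the moment when link $(j,l)$ is revealed. So the vectors of unrevealed links remain independent and uniform, given the run so far. Consider three further events.

- $E_2$: two consecutive links of some chain have the same holder. Its probability is at most $q/m$.
- $E_3$: at some call, a link whose predecessor is still unrevealed after that call satisfies $\chi_{j,l}(x')\ge f_0(x')$. This is impossible if $\|x'\|>2$, since then $f_0(x')\ge2\|x'\|$. If $\|x'\|\le2$, (1) bounds its probability by $e^{-n\delta^2/16}=m^{-4}$ for each call and link. Hence $\Pr(E_3)\le qm^{-2}$.
- $E_4$: the reference output satisfies $\|\hat x\|\le2$ and $v_{j,k}^T\hat x\ge\delta$ for some chain whose last link is unrevealed. By (1), $\Pr(E_4)\le qm^{-4}$.

The union $E$ of $E_1,\dots,E_4$ has probability at most $2q/m\le\frac18$.

Outside $E_2$, every unrevealed link of the called agent has an unrevealed predecessor. Outside $E_2\cup E_3$, the function used for the answer therefore equals $f_i$ near $x'$. Values, subdifferentials, and the optimality condition of a proximal point are local. Hence the true run coincides with the reference run outside $E$.

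*Chains are revealed slowly:* Call a link *quick* if it is revealed at most $m/8$ calls after its predecessor, or after the start for a first link.

Fix all random data except $H_{j,l}$, and consider the reference run in which link $(j,l)$ is never revealed. This run does not depend on $H_{j,l}$. It makes the same calls as the actual reference run, up to and including the call that reveals $(j,l)$. So the link is quick only if $H_{j,l}$ belongs to a fixed set of at most $m/8$ agents. This has probability at most $\frac18$.

If a whole chain is revealed within $\kappa m=km/16$ calls, then at least $k/2$ of its links are quick. By Markov's inequality, this has probability at most $\frac14$.

*Error:* Call a chain *good* if its last link is unrevealed and none of its links shares a holder with any other link. The second condition fails with probability at most $kq/m\le\frac18$. For each chain, the probability that it is good and $E$ does not occur is thus at least $\frac12$.

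Suppose that $E$ does not occur and that chain $j$ is good. If $\|\hat x\|\le2$, then

$$\sum_{l=1}^kf_{H_{j,l}}(\hat x)\ge\sum_{l=1}^k\chi_{j,l}(\hat x)=a-v_{j,k}^T\hat x-k\delta\ge\frac a2.$$

If $\|\hat x\|>2$, the left side is again at least $a/2$, because $f_0(\hat x)\ge4$. Distinct good chains have disjoint sets of holders, and all $f_i$ are nonnegative. Therefore

$$\mathbb E\,[F(\hat x)-F^*]\ge\frac J2\cdot\frac a{2m}=\frac{\sqrt{J/k}}{8m}.$$

The claim follows from $J\ge n/(2^{25}\kappa^3\ln m)$ and $LR=8$. ∎

*Corollary 1:* Consider problems satisfying Assumptions 1 and 2, with or without proximal calls. There are absolute constants $c,C_0,C_1>0$ for which the following statements hold.

1) Let $m\ge3$ and $C_1\ln^{10}m\le n\le m$. The best worst-case expected error attainable with $m\lceil C_0\ln^3m\rceil$ calls lies between

$$\frac c{\ln^{13/2}m}\cdot\frac{LR\sqrt n}m\qquad\text{and}\qquad\frac{LR\sqrt n}m.$$

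2) Let $\alpha,\beta\ge0$. Suppose that a budget of $\tilde{\mathcal O}(m+n^\alpha(LR/\epsilon)^\beta)$ calls suffices for expected error $\epsilon$, for all $m$, $n$, and $\epsilon\le LR$. Then $\beta\ge1$ and $2\alpha+\beta\ge2$. Theorem 2 attains equality in both.

*Proof:*

1) Apply Theorem 2 with $\epsilon=LR\sqrt n/m$, and Theorem 4 with $\kappa=\lceil C_0\ln^3m\rceil$.

2) Fix $\tau\in(0,1]$ and $\gamma>0$. Take $n=\lceil m^\tau\rceil$ and $\epsilon=LR\sqrt n/m^{1+\gamma}$. If $\alpha\tau+\beta(1+\gamma-\tau/2)\le1$, the budget is $m\,\mathrm{polylog}(m)$, which contradicts Theorem 4 for large $m$. Letting $\gamma\to0$ gives $\alpha\tau+\beta(1-\tau/2)\ge1$. Now let $\tau\to0$ for the first inequality, and take $\tau=1$ for the second. ∎

*Remark 3:* The results count calls and leave three other matters open. DRNA is sequential, so it does not improve the number of parallel communication rounds in [6]–[8]. Storage is counted in real numbers, and no claim is made in the bit model of [25]. Finally, (14) is not optimal at every accuracy, since cutting-plane methods use fewer calls when $LR/\epsilon\gg m\sqrt n$.

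## V. Examples

The following examples evaluate the proved bounds; they are not simulations.

*Example 1:* Consider an unconstrained problem with $n=\sqrt m$ and $\epsilon=LR\,m^{-3/4}$. Up to logarithmic factors, the bounds on the total number of calls are as follows.

| Method | Local oracle | Calls |
|---|---|---|
| Stochastic subgradient [3], [4] | Subgradient | $m^{3/2}$ |
| Cutting planes [9] | Subgradient | $m^{3/2}$ |
| Smoothing with variance reduction [11], [12] | Proximal | $m^{5/4}$ |
| DRNA (Theorem 2) | Subgradient | $m$ |

*Example 2:* Consider robust regression, $f_i(x)=|a_i^Tx-\beta_i|$, or classification with the hinge loss, $f_i(x)=(1-a_i^Tx)_+$. Suppose that $\|a_i\|\le1$ and that some minimizer has norm at most $R$. A call costs $\mathcal O(n)$ operations. By Theorem 2, a certified $\epsilon$-solution is found with $\tilde{\mathcal O}(mn+n^{3/2}R/\epsilon)$ arithmetic operations in expectation. This is nearly linear in the size of a dense data matrix for every $\epsilon\ge R\sqrt n/m$.

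## VI. Conclusion

For Lipschitz convex objectives with bounded constraint multipliers, random reflections and one stored affine minorant per agent solve problem (2) with $\tilde{\mathcal O}(m+\sqrt n\,LR/\epsilon)$ local calls. Under strong convexity, the second term becomes $\sqrt n\,L/\sqrt{\eta\epsilon}$. For $\mathrm{polylog}(m)\le n\le m$, the lower bound identifies $LR\sqrt n/m$, up to logarithmic factors, as the limit of what polylogarithmically many calls per agent can achieve. It remains open to determine the optimal error when each agent makes polynomially many calls, and to combine the present call bound with an optimal number of parallel rounds.
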